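# A de Finetti Theorem and Sharp Limits on Feedback for Pseudo-Exchangeable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-exchangeability extends weighted exchangeability by letting the weights depend on the data, and it underlies predictive inference under feedback covariate shift (FCS). We ask how much feedback it allows when, like exchangeability, it holds for every finite subsequence of an infinite sequence. Consider an agent that chooses among $q$ inputs, each with probability bounded below, and observes labels in an arbitrary standard Borel space. We prove that its data are then a mixture of independent sequences that are weighted i.i.d. outside one fixed set of at most $q-1$ rounds. In particular, the agent can use at most $q-1$ of its infinitely many labels, and this bound is attained for every $q$. The subsequence property is a real restriction, contrary to a lemma in the analysis of the JAW-$K$LOO method: every positive density on $\mathbb R^n$ is a marginal of a positive pseudo-exchangeable density on $\mathbb R^{n+1}$. For general input spaces we also prove finite-horizon limits on feedback and a de Finetti representation.

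## 1. Introduction

**Motivation for studying symmetry under repeated feedback** A protein engineer fits a model to measured sequences, uses it to choose a new sequence, and wants a predictive interval for that sequence's fitness. The test input depends on the training data, so the data are generally not exchangeable. Fannjiang et al. (2022) observed that they are still *pseudo-exchangeable*: given the unordered data, the probability of an ordering is proportional to a product with one factor per position. The definition lets every factor depend on the whole dataset, although FCS uses this freedom in only one position. It therefore seems to leave room for feedback in every round of a long experiment.

**Symmetry of subsequences** Exchangeability and weighted exchangeability pass to subsequences. This is why one may calibrate on any fixed subset of the data. To justify fitting only $K$ leave-one-out models, Anonymous (2023, Lemma A.2) asserts that pseudo-exchangeability passes to subsequences too. The assertion is false in general. It is true for weighted exchangeable data and for FCS, which raises our question: *which sequences have this property, and how much feedback can they contain?*

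We find that on a finite input space, the data-dependence of the weights is confined to boundedly many positions. Table 1 places this among the known representation theorems.

*Table 1. Representation theorems for infinite sequences.*

| Reference | Assumption | Space | Mixture components |
|---|---|---|---|
| Hewitt & Savage (1955) | Exchangeable | Standard Borel | I.i.d. |
| Barber et al. (2024) | Fixed weights, with a divergence condition | Standard Borel | Weighted i.i.d. |
| Theorem 3.1 | Data-dependent weights on all subsequences, with exploration | $q$ inputs, general labels | Independent, and weighted i.i.d. outside at most $q-1$ positions |
| Theorem 4.3 | Data-dependent weights on all prefixes, with bounded swap odds | Standard Borel | Independent, with comparable laws |

We make three contributions.

- We prove a de Finetti theorem for pseudo-exchangeable data, with at most $q-1$ exceptional rounds on $q$ inputs. We construct agents that attain the bound, and an agent on infinitely many inputs that uses every label.
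- We show that pseudo-exchangeability of $n+1$ real variables places no restriction on a positive marginal density of the first $n$.
- On general spaces, we show that an agent whose last design treats its data symmetrically is pseudo-exchangeable only if no earlier design used a label. We also give a limit for order-dependent learners and a general representation theorem.

## 2. Background and Related Work

### 2.1. Feedback Covariate Shift and Sequential Design

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and write $Z_t=(X_t,Y_t)\in\mathcal Z=\mathcal X\times\mathcal Y$. Fix a label kernel $P_{Y|X}$ and a $\sigma$-finite measure $\nu_X$ on $\mathcal X$, which is counting measure when $\mathcal X$ is countable. An *agent* is a sequence of measurable, strictly positive $\nu_X$-densities $\pi_t(\cdot\mid z_{1:t-1})$, called *designs*. It generates

$$X_t\mid Z_{1:t-1}\sim\pi_t(\cdot\mid Z_{1:t-1}),\qquad Y_t\mid X_t,Z_{1:t-1}\sim P_{Y|X}(\cdot\mid X_t).$$

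The agent *uses* the label $Y_i$ if some $\pi_t$ depends on $y_i$. In FCS, $\pi_1=\dots=\pi_n$ are fixed and $\pi_{n+1}$ depends symmetrically on the training data. The general case is the multistep FCS of Prinster et al. (2024). Taking $\mathcal Y$ to be a single point gives any sequence with positive conditional densities.

Put $\nu(dx,dy)=\nu_X(dx)P_{Y|X}(dy\mid x)$ and $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the densities of $Z_{1:n}$ and $Z_S$ with respect to powers of $\nu$ are

$$f_n(z)=\prod_{t=1}^n\pi_t(x_t\mid z_{1:t-1}),\qquad f_S(z_S)=\int f_n(z)\prod_{t\in[n]\setminus S}\nu(dz_t).\tag{1}$$

We always use these versions, and identities between them are meant at every point unless stated otherwise. Observe that $f_S$ does not depend on its last label $y_{\max S}$.

### 2.2. Weighted Exchangeability and Pseudo-Exchangeability

A *bag* is a multiset. Following Fannjiang et al. (2022), $f_S$ is *pseudo-exchangeable* if

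$$f_S(z)=h(z)\prod_{i\in S}w_i(z_i;z_{-i}),\tag{2}$$

where $h$ is symmetric and $z_{-i}$ is the bag of the other entries. If each $w_i$ depends only on $z_i$, then $f_S$ is *weighted exchangeable* (Tibshirani et al., 2019). We call a sequence *hereditarily pseudo-exchangeable* if (2) holds for every finite $S$. The factors may vary arbitrarily with $S$.

Let $(ij)z$ denote $z$ with entries $i$ and $j$ exchanged. The *swap odds* are

$$\rho^S_{ij}(z)=\frac{f_S((ij)z)}{f_S(z)}.$$

Under weighted exchangeability they depend only on $z_i$ and $z_j$. Under (2) they may also depend on the bag of the other entries.

### 2.3. Pseudo-Exchangeability in Predictive Inference

Fannjiang et al. (2022) use (2) to extend full conformal prediction to FCS. Anonymous (2023) uses it to analyze the leave-one-out methods JAW-FCS and JAW-$K$LOO; see also Prinster et al. (2023). The proof of Lemma A.2 in that manuscript treats an integral of products of the form (2) as another such product, and this step fails. The lemma's conclusion does hold for a fixed subset of FCS data, whose density stays symmetric in the training points. Our counterexamples therefore do not, on their own, decide the coverage claims made there.

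Prinster et al. (2024) note that pseudo-exchangeability does not formally describe multistep FCS, and they work with general permutation weights instead. Our results quantify how much multistep feedback it can describe.

### 2.4. De Finetti Theorems

An infinite exchangeable sequence is a mixture of i.i.d. sequences (Hewitt & Savage, 1955). The closest work to ours is that of Barber et al. (2024), who extend the binary case of Lauritzen (1988). They show that a weighted exchangeable sequence with weights $\lambda_i$ is a mixture of independent sequences with laws proportional to $\lambda_i\,dP$, provided that $\sum_i\inf(\lambda_i/\lambda_*)/\sup(\lambda_i/\lambda_*)=\infty$ for some positive $\lambda_*$. They also give a necessary and sufficient condition on finite alphabets. Tang (2023) gives finite-sample approximations.

These results start from fixed weights. Our main task is to prove that fixed weights exist outside a small set of positions. We know of no earlier representation theorem for pseudo-exchangeable sequences.

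## 3. A de Finetti Theorem with at Most $q-1$ Feedback Rounds

Let $\mathcal X=[q]$, and let $\operatorname{ct}(z)\in\mathbb N_0^q$ count the occurrences of each input in $z$. An agent *explores* if, for some $\epsilon>0$, we have $\pi_t(x\mid z_{1:t-1})\ge\epsilon$ for all rounds, inputs and histories. For example, designs proportional to $\exp(\beta\widehat\mu(x))$ explore when $\beta$ is fixed and the fitted predictors $\widehat\mu$ are uniformly bounded. The following theorem is proved in Appendix A.2.

**Theorem 3.1.** *Suppose an agent on $q$ inputs explores and its data $Z_1,Z_2,\dots$ are hereditarily pseudo-exchangeable. Then there are a nonrandom set $F\subset\mathbb N$ with $|F|\le q-1$ and nonrandom weights $\lambda_i:[q]\to(0,\infty)$, $i\notin F$, with the following properties.*

*(i) For every finite $S$ there is a function $H_S$ such that*

$$f_S(z)=H_S\big(z_{S\cap F},\operatorname{ct}(z_{S\setminus F})\big)\prod_{i\in S\setminus F}\lambda_i(x_i).\tag{3}$$

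*In particular, the agent never uses a label $Y_i$ with $i\notin F$.*

*(ii) There is a random probability vector $\Theta$ with positive entries, given which all the $Z_i$ are independent. For $i\notin F$,*

$$\mathbb P\{X_i=x,\ Y_i\in D\mid\Theta\}=\frac{\lambda_i(x)\Theta(x)}{\langle\lambda_i,\Theta\rangle}\,P_{Y|X}(D\mid x).\tag{4}$$

*Conversely, (3) with $|F|\le1$ implies hereditary pseudo-exchangeability.*

*Remark 3.2.* FCS has the form (3) with one exceptional position and constant weights. For $q=2$, the theorem is a complete characterization: one exceptional position and fixed weights account for every example. For any $q$, conditioning on at most $q-1$ observations returns us to the setting of Tibshirani et al. (2019).

One might expect a single exceptional position to be the limit for larger $q$ as well. The next result, proved in Appendix A.3, shows otherwise.

**Theorem 3.3.** *For every $q\ge2$ there is an exploring agent on $q$ inputs, with fair-coin labels and hereditarily pseudo-exchangeable data, such that $\pi_{k+1}$ depends on $y_k$ for each $k=1,\dots,q-1$. On $\mathcal X=\mathbb N$ there is an agent with hereditarily pseudo-exchangeable data and swap odds at most $9$ such that $\pi_{k+1}$ depends on $y_k$ for every $k$.*

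*Remark 3.4.* The bound comes from a dimension count. Swap odds are martingales as data accumulate, and (2) makes the martingales of disjoint swaps orthogonal. A step with $q$ outcomes supports at most $q-1$ nonzero orthogonal increments, as in the theory of martingale multiplicity (Davis & Varaiya, 1974). The difficulty is that different martingales might move at different histories. We find a history where they all move by showing that their increments, with denominators cleared, lie in a ring without zero divisors.

## 4. Further Structural Results

The results of this section do not require a finite input space. Their proofs are in Appendices A.4–A.6.

### 4.1. Marginals of Pseudo-Exchangeable Distributions

Deleting one coordinate can remove all of the structure in (2).

**Theorem 4.1.** *For every strictly positive Lebesgue density $f$ on $\mathbb R^n$, there is a strictly positive pseudo-exchangeable density on $\mathbb R^{n+1}$ under which the first $n$ coordinates have density $f$.*

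### 4.2. Limits on Feedback at a Finite Horizon

With information about the learner, neither heredity nor an infinite horizon is needed.

**Theorem 4.2.** *Let $n\ge2$.*

*(i) Suppose $\pi_{n+1}(\cdot\mid z_{1:n})$ is symmetric in $z_{1:n}$. Then $f_{n+1}$ is pseudo-exchangeable if and only if $f_n(z)=h(x_{1:n})\prod_{i\le n}\lambda_i(x_i)$ for some symmetric $h$ and positive $\lambda_i$. In that case none of $\pi_1,\dots,\pi_n$ depends on a label.*

*(ii) Suppose $f_n$ and $f_{n+1}$ are pseudo-exchangeable and $\pi_{n+1}(x\mid z)\propto\pi_0(x)\exp\langle\eta(z),\phi(x)\rangle$, where $\phi:\mathcal X\to\mathbb R^d$. Then at each history $z$, at most $d$ pairwise disjoint swaps can each change the distribution $\pi_{n+1}(\cdot\mid z)$.*

Thus a symmetric learner loses pseudo-exchangeability in the round after it first reacts to a label. Part (ii) applies to exponentially tilted linear predictors fitted by order-dependent algorithms.

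### 4.3. A Representation on General Spaces

**Theorem 4.3.** *Suppose every $f_n$ is pseudo-exchangeable and all its swap odds are at most a constant $\Gamma$ independent of $n$. Then the $Z_i$ are independent given their tail $\sigma$-field $\mathcal T$. Moreover, for all $i,j$ and measurable $D$,*

$$\mathbb P\{Z_i\in D\mid\mathcal T\}\le\Gamma\,\mathbb P\{Z_j\in D\mid\mathcal T\}\quad\text{almost surely}.$$

Conditional independence therefore survives on general spaces. The finite exceptional set does not, by Theorem 3.3. For fixed weights, Barber et al. (2024) also cover some unbounded swap odds, which Theorem 4.3 excludes.

## 5. Examples

The following exact calculations use constant labels.

### 5.1. A Gaussian Vector Without the Subsequence Property

On $\mathbb R^5$, let

$$f(v)\propto\exp\Big(-\tfrac12\|v\|^2+\tfrac1{10}(v_1+v_2)\sum_{i=1}^5v_i\Big).$$

This is integrable because $|(v_1+v_2)\sum_iv_i|\le\sqrt{10}\,\|v\|^2$. It has the form (2), with $w_i=\exp(v_i\sum_jv_j/10)$ for $i=1,2$. Integrating out $v_5$ gives the analogous expression in four variables multiplied by $\exp((v_1+v_2)^2/200)$. At $v=(1,1,0,0)$, the necessary identity (5) below, for the swaps $(13)$ and $(24)$, would require $4+0=1+1$. So this marginal is not pseudo-exchangeable.

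### 5.2. Theorem 3.1 Needs an Infinite Horizon

Let $n\ge3$ and $x_i=(a_i,b_i)\in\{0,1\}\times\{-1,1\}$. With $k=\sum_ia_i$ and $a_0=0$, set

$$f_n(x)=4^{-n}\Big(1+\tfrac12a_k\prod_ib_i\Big).$$

On each bag, $f_n$ depends on at most one position, so it is pseudo-exchangeable. All proper marginals are uniform, and all design probabilities are at least $1/8$.

For $i<j$, choose $a_i=1$, $a_j=0$ and $k=i$. The swap odds are $(1+\frac12\prod_lb_l)^{-1}$, which changes when a third sign is flipped. Hence (3) requires $|F|\ge n-1$, although $q=4$.

### 5.3. Positivity Cannot Replace Exploration

With probability $1/2$, draw i.i.d. fair bits. Otherwise draw the sequence whose only one is at position $i$ with probability $2^{-i}$, as in Example 1 of Barber et al. (2024). Each $f_S$ is positive. It is constant on every bag except the bag with exactly one 1, where any function of the ordering has the form (2). The sequence is therefore hereditarily pseudo-exchangeable.

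At $(x_i,x_j)=(1,0)$, the swap odds equal $1$ if another entry is 1. Otherwise they equal $(2^{-|S|}+2^{-j})/(2^{-|S|}+2^{-i})\ne1$. So no finite $F$ satisfies (3).

## 6. Conclusion

An exploring agent on $q$ inputs whose data are pseudo-exchangeable on every subsequence can use $q-1$ labels and no more. Outside the exceptional rounds, its data are weighted exchangeable with fixed weights. Extending pseudo-exchangeable methods to sustained feedback on a finite input space therefore requires giving up either exploration or the subsequence property.

Two questions remain. We do not know whether the bound $q-1$ holds when only prefixes are assumed pseudo-exchangeable. For $q\ge3$, we have also not classified the possible conditional laws of the exceptional observations.

## A. Proofs

### A.1. Preliminaries

Given its bag, a pseudo-exchangeable vector follows a Birkhoff ranking model (Sturmfels & Welker, 2012). Our first lemma records two standard properties of that model. For a bag $B$ and $a\in B$, write $W_i^B(a)=w_i(a;B\setminus a)$.

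**Lemma A.1.** *Let $f_S>0$ be pseudo-exchangeable. If the permutations $\sigma,\sigma'$ move disjoint sets of positions, then*

$$f_S(\sigma\sigma'z)f_S(z)=f_S(\sigma z)f_S(\sigma'z).\tag{5}$$

*If $z$ has bag $B$ and $(z_i,z_j)=(a,b)$, then*

$$\rho_{ij}^S(z)=\frac{W_i^B(b)/W_i^B(a)}{W_j^B(b)/W_j^B(a)}.\tag{6}$$

*In particular, $\rho^S_{ij}$ is symmetric in the entries outside $\{i,j\}$.*

*Proof.* On the orderings of $B$, the density is a constant times $\prod_iW_i^B(z_i)$. Both identities follow by comparing factors. □

**Lemma A.2.** *Let $N\ge3$, let an agent's density $f_N$ be pseudo-exchangeable, and let $C\subseteq[N]$ have largest element $n$. Suppose $\rho_{ij}^{[N]}(z)=\rho_{ij}(z_i,z_j)$ for all distinct $i,j\in C$. Then there are positive functions $\lambda_i$ on $\mathcal X$ such that*

$$\rho_{ij}(z_i,z_j)=\frac{\lambda_i(x_j)\lambda_j(x_i)}{\lambda_i(x_i)\lambda_j(x_j)},\qquad i,j\in C,\ i\ne j,\tag{7}$$

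*and $f_n$ depends on no label $y_i$ with $i\in C$.*

*Proof.* Fix $o\in\mathcal Z$. For now define weights on $\mathcal Z$, by $\lambda_n=1$ and $\lambda_i(a)=\rho_{in}(o,a)$ for $i\in C\setminus\{n\}$. Applying (6) to a bag containing $o,a,b$ gives

$$\rho_{ij}(a,b)=\frac{\lambda_i(b)\lambda_j(a)}{\lambda_i(a)\lambda_j(b)}.$$

Integrating out the positions after $n$ shows that $f_n$ has the same swap odds. Hence $H=f_n/\prod_{i\in C}\lambda_i(z_i)$ is symmetric in $z_C$. It does not depend on $y_n$, so it depends on no label in $C$.

For $i\in C$, it follows that $f_n$ is $\lambda_i(z_i)$ times a function free of $y_i$. Integrating out the positions after $i$ shows the same for $f_i$. But $f_i$ is positive and free of $y_i$. Therefore $\lambda_i$ depends only on the input, and both claims follow. □

Write $\theta^c=\prod_x\theta(x)^{c(x)}$. Let $\mathcal M$ be the set of functions $c\mapsto\int\theta^c\mu(d\theta)$ on $\mathbb N_0^q$, where $\mu$ is a finite signed measure with compact support in $(0,\infty)^q$.

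**Lemma A.3.** *The set $\mathcal M$ is closed under linear combinations, pointwise products, and shifts $M\mapsto M(\cdot+c_0)$ with $c_0\in\mathbb N_0^q$. Moreover:*

*(i) a member that vanishes at every $c\ge c_0$ is identically zero;*

*(ii) a product of finitely many members, none identically zero, is not identically zero.*

*Proof.* A shift corresponds to the measure $\theta^{c_0}\mu(d\theta)$. A product corresponds to the image $\mu*\mu'$ of $\mu\otimes\mu'$ under coordinatewise multiplication.

In (i), the measure $\theta^{c_0}\mu(d\theta)$ annihilates all polynomials. By Stone–Weierstrass it is zero, and so $\mu=0$.

For (ii), the transform $\widehat\mu(s)=\int\theta^s\mu(d\theta)$ is entire on $\mathbb C^q$, and $\widehat{\mu*\mu'}=\widehat\mu\,\widehat{\mu'}$. A product of two nonzero entire functions is nonzero, so $\mu*\mu'\ne0$. By the proof of (i), its moments do not all vanish. Induction handles more factors. □

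### A.2. Proof of the de Finetti theorem on $q$ inputs (Theorem 3.1)

For the converse, take $H_S$ as the factor of the exceptional position, or as $h$ if $S\cap F=\emptyset$. The main assertion needs three preparations, (a)–(c), followed by four steps.

**(a) An equivalence relation.** Suppose $\rho_{ij}^{[n]}$ depends only on $(z_i,z_j)$. By integration, $\rho_{ij}^S$ is the same function for every $S$ with $\{i,j\}\subseteq S\subseteq[n]$. Write $i\sim j$ if $i=j$ or if this holds for every $n\ge\max(i,j)$. If $i\not\sim j$, it therefore fails for all large $n$.

The relation is transitive. Indeed, by (6), the odds for $(i,k)$ at values $(a,b)$ are the product of the odds for $(i,j)$ and $(j,k)$ at the same values and bag.

**(b) Limits along a subsequence.** This is a simple instance of the subsequence principle (Aldous, 1977). Let $\mathbb Q$ be either the law $\mathbb P$ of the process or its law $\mathbb P_z$ when continued from a history $z\in\mathcal Z^n$. The vectors $\pi_t(\cdot\mid Z_{1:t-1})$ are bounded in $L^2(\mathbb Q)$. Thus any infinite set of times has an infinite subset $T$ along which they converge weakly to some $\Theta$. Closed convex sets are weakly closed, so $\Theta$ is almost surely a probability vector with entries at least $\epsilon$.

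For every bounded random variable $\xi$,

$$\mathbb E_{\mathbb Q}[\xi\,\mathbf 1\{X_t=x\}]\longrightarrow\mathbb E_{\mathbb Q}[\xi\,\Theta(x)]\qquad(t\to\infty\text{ in }T).$$

If $\xi$ depends on finitely many observations, this follows by conditioning on the past. The general case follows by $L^1$ approximation. For $J=\{j_1<\dots<j_k\}\subset T$ and $u\in[q]^k$, iteration gives

$$\lim_{j_1\to\infty}\cdots\lim_{j_k\to\infty}\mathbb E_{\mathbb Q}[\xi\,\mathbf 1\{X_J=u\}]=\mathbb E_{\mathbb Q}[\xi\,\Theta^{\operatorname{ct}(u)}].\tag{8}$$

**(c) An identity for moments.** Fix $n$ and a finite set $\mathcal W\subset\mathcal Z^n$ closed under permutations. Choose one $T$ that works in (b) for every $\mathbb P_z$ with $z\in\mathcal W$, and call the limits $\Theta_z$. Define

$$M_z(c)=f_n(z)\,\mathbb E_z[\Theta_z^c].$$

This is a positive member of $\mathcal M$. With $e_x$ denoting a unit vector, it satisfies

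$$M_z(0)=f_n(z),\qquad M_z(c)=\sum_xM_z(c+e_x).\tag{9}$$

Let $i,j\le n$ be distinct. Suppose $z,z'\in\mathcal W$ agree at positions $i,j$, and that $c,c'\ne0$ satisfy $\operatorname{ct}(z)+c=\operatorname{ct}(z')+c'$. We claim that

$$\frac{M_{(ij)z}(c)}{M_z(c)}=\frac{M_{(ij)z'}(c')}{M_{z'}(c')}.\tag{10}$$

To see this, let $S=[n]\cup J$, where $J\subset T$ is nonempty and $\min J>n$. By (1), $\rho_{ij}^S$ does not depend on $y_{\max J}$. By the symmetry in Lemma A.1, it then depends on no label outside $\{i,j\}$. It is therefore a function $R_J$ of $z_i$, $z_j$ and the input counts on $S$.

Integrating $f_S$ over the labels in $J$ gives $g_J(z,u)=f_n(z)\mathbb P_z\{X_J=u\}$. Hence

$$g_J((ij)z,u)=R_J\big(z_i,z_j,\operatorname{ct}(z)+\operatorname{ct}(u)\big)\,g_J(z,u).$$

Choose $u,u'$ with counts $c,c'$; they have the same length. The factor $R_J$ is the same for $(z,u)$ and $(z',u')$. Equating the two ratios and applying (8) proves (10).

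**Step 1: There are no $q$ disjoint inequivalent pairs.** Suppose $(i_r,j_r)$, $r\in[q]$, are such pairs, and let $\tau_r$ be the corresponding swaps. By (a), there is a common $n$ with the following property. For each $r$, two histories $z^r,\tilde z^r\in\mathcal Z^n$ agree at $i_r,j_r$ but have different odds for $\tau_r$.

Because the pairs are disjoint, we can choose $z^*\in\mathcal Z^n$ agreeing with $z^r$ at $i_r,j_r$ for every $r$. Apply (c) to the set of all rearrangements of these $2q+1$ histories. Put

$$M=M_{z^*},\qquad M_r=M_{\tau_rz^*},\qquad A_r=M_r/M,$$

and let $\mathbf 1$ be the all-ones count vector.

*Step 1.1: No $A_r$ is constant on $\{c\ge\mathbf 1\}$.* Suppose $A_r=\kappa$ there, and let $z'$ be either $z^r$ or $\tilde z^r$. For $c'\ge\operatorname{ct}(z^*)+\mathbf 1$, apply (10) with $z=z^*$ and $c=c'+\operatorname{ct}(z')-\operatorname{ct}(z^*)\ge\mathbf 1$. This gives $M_{\tau_rz'}(c')=\kappa M_{z'}(c')$.

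By Lemma A.3(i), the equality also holds at $c'=0$. By (9), the swap odds then equal $\kappa$ at both $z^r$ and $\tilde z^r$, a contradiction.

*Step 1.2: All the $A_r$ move at a common count vector.* By Step 1.1, for each $r$ there is an input $x_r$ such that

$$D_r(c)=M_r(c+\mathbf 1+e_{x_r})M(c+\mathbf 1)-M_r(c+\mathbf 1)M(c+\mathbf 1+e_{x_r})$$

is not identically zero. Each $D_r$ belongs to $\mathcal M$. By Lemma A.3(ii), their product is nonzero somewhere. Thus there is a single $c\ge\mathbf 1$ such that

$$A_r(c+e_{x_r})\ne A_r(c)\qquad\text{for every }r\in[q].\tag{11}$$

*Step 1.3: The increments are orthogonal.* For $r\ne s$, equation (10) with $z=z^*$ and $z'=\tau_sz^*$ gives $M_{\tau_r\tau_sz^*}=A_rA_sM$ at all nonzero count vectors. At the $c$ in (11), set $p(x)=M(c+e_x)/M(c)$. By (9), $p$ is a positive probability vector. Applying (9) to $M_r$ and $M_{\tau_r\tau_sz^*}$ gives

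$$\sum_xp(x)A_r(c+e_x)=A_r(c),\qquad \sum_xp(x)A_r(c+e_x)A_s(c+e_x)=A_r(c)A_s(c).$$

The $q$ functions $x\mapsto A_r(c+e_x)-A_r(c)$ and the constant function $1$ are therefore mutually orthogonal in $L^2(p)$. All are nonzero by (11). This is impossible in dimension $q$.

**Step 2: The exceptional set and the weights.** Some equivalence class $C$ is infinite, since otherwise infinitely many classes would supply $q$ disjoint inequivalent pairs. Its complement $F$ has at most $q-1$ elements, since otherwise we could pair $q$ elements of $F$ with elements of $C$.

Apply Lemma A.2 to $C\cap[N]$ for each $N\in C$ with $N\ge3$. It follows that no $f_S$ depends on a label in $C$. Neither does any design $\pi_t=f_t/f_{t-1}$.

The lemma also shows that the odds within $C$ depend only on inputs and have the form (7) on every finite subset of $C$. Fix $i_0\in C$, and set $\lambda_{i_0}=1$ and $\lambda_i(x)=\rho_{ii_0}(1,x)$ for the other $i\in C$. Substitution shows that these weights satisfy (7) throughout $C$. Hence $f_S/\prod_{i\in S\cap C}\lambda_i(x_i)$ is symmetric in the positions $S\cap C$ and free of their labels. This proves (3).

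**Step 3: The law outside $F$.** Exploration gives $\epsilon^2\le f_{\{i,j\}}\le1$, so $\epsilon^2\le\lambda_i\le\epsilon^{-2}$. Choose an infinite $T\subset C$ along which $\lambda_t$ converges and (b) holds under $\mathbb P$, with limit $\Theta$. Dividing all weights by their limiting function preserves (7). We may thus assume $\lambda_t\to1$ along $T$.

Fix $i\in C$, inputs $a,b$, and a bounded function $\xi$ of finitely many $Z_k$ with $k\ne i$. For large $t\in T$ and $J\subset T$ lying after $t$, equation (3) gives

$$\begin{aligned}&\lambda_i(b)\lambda_t(a)\,\mathbb E[\xi\,\mathbf 1\{X_i=a,\ Y_i\in D,\ X_t=b,\ X_J=u\}]\\&\qquad=\lambda_i(a)\lambda_t(b)\,P_{Y|X}(D\mid a)\,\mathbb E[\xi\,\mathbf 1\{X_i=b,\ X_t=a,\ X_J=u\}].\end{aligned}$$

Take the iterated limit (8) and sum over $b$. For every count vector $c$,

$$\mathbb E\big[\xi\,\Theta^c\langle\lambda_i,\Theta\rangle\,\mathbf 1\{X_i=a,\ Y_i\in D\}\big]=P_{Y|X}(D\mid a)\,\mathbb E\big[\xi\,\Theta^c\lambda_i(a)\Theta(a)\big].$$

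The variables $\xi\Theta^c$ form a multiplicative class generating $\sigma(\Theta,(Z_k)_{k\ne i})$. By the monotone class theorem, (4) holds even when we condition on all the other observations as well as $\Theta$. Thus each $Z_i$ with $i\in C$ is independent of all the others given $\Theta$.

**Step 4: Independence inside $F$.** Assume $|F|\ge2$ and fix $i\in F$. Write $z_F=(a,b)$, where now $a=z_i$ and $b=z_{F\setminus\{i\}}$. Define

$$L_{z_F}(c)=f_F(z_F)\,\mathbb E\big[\Theta^{c-\operatorname{ct}(z_F)}\mid Z_F=z_F\big].$$

Let $J\subset T$ have fixed size, and let $\min J\to\infty$. By Step 3 and $\lambda_t\to1$, for almost every $z_F$ and all entries placed in $J$, the density $f_{F\cup J}$ converges to $L_{z_F}(c)$. Here $c$ counts the inputs on $F\cup J$.

Fix $c\ge2|F|\mathbf 1$ and a second tuple $(a',b')\in\mathcal Z^F$. Place $(a',b')$ in $|F|$ positions of $J$, and fill the rest so that the total count is $c$. Apply (5) to the permutation exchanging $a$ with $a'$ and the permutation exchanging $b$ with $b'$. In the limit, for almost every $(a,b,a',b')$,

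$$L_{a,b}(c)L_{a',b'}(c)=L_{a',b}(c)L_{a,b'}(c).$$

Multiply by bounded functions $\varphi(a)\psi(b)$ and integrate all four variables. Writing $\omega=\Theta^{-\operatorname{ct}(Z_F)}$, $\varphi=\varphi(Z_i)$ and $\psi=\psi(Z_{F\setminus\{i\}})$, we obtain

$$\mathbb E[\Theta^c\omega\varphi\psi]\,\mathbb E[\Theta^c\omega]=\mathbb E[\Theta^c\omega\varphi]\,\mathbb E[\Theta^c\omega\psi].\tag{12}$$

On an enlarged space, let $U_1,U_2,\dots$ be i.i.d. from $\Theta$ given the whole process. For bounded functions $\zeta$ of the process, $\mathbb E[\zeta\mid U_{1:k}]$ equals $\mathbb E[\Theta^c\zeta]/\mathbb E[\Theta^c]$ at $c=\operatorname{ct}(U_{1:k})$. The $U_j$ determine $\Theta$ by the law of large numbers, so this martingale converges to $\mathbb E[\zeta\mid\Theta]$. Almost surely $\operatorname{ct}(U_{1:k})\ge2|F|\mathbf 1$ for large $k$. Dividing (12) by $\mathbb E[\Theta^c]^2$ and letting $k\to\infty$ therefore gives

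$$\mathbb E[\omega\varphi\psi\mid\Theta]\,\mathbb E[\omega\mid\Theta]=\mathbb E[\omega\varphi\mid\Theta]\,\mathbb E[\omega\psi\mid\Theta].$$

Let $\varphi,\psi$ range over indicators from countable generating algebras. Almost surely, the conditional law of $(Z_i,Z_{F\setminus\{i\}})$ given $\Theta$, weighted by $\omega$, is a product measure. Given $\Theta$, the weight $\omega$ is a positive function of $Z_i$ times a positive function of $Z_{F\setminus\{i\}}$. The unweighted law is thus a product too. This holds for each $i\in F$, and together with Step 3 it proves (ii). □

### A.3. Proof of sharpness (Theorem 3.3)

We treat finite $q$ and $q=\infty$ together. The construction uses stick-breaking variables, which remain independent after sampling (cf. Connor & Mosimann, 1969).

For $k<q$, let $T_k$ be independent and uniform on $[1/3,2/3]$. If $q$ is finite, set $T_q=1$. Define $\Theta(x)=T_x\prod_{k<x}(1-T_k)$. Let $\ell_k(t)$ be the Legendre polynomial of degree $k+1$ evaluated at $6t-3$. Then $|\ell_k(T_k)|\le1$. Also, $\ell_k(T_k)$ is orthogonal to polynomials in $T_k$ of degree at most $k$, while $\mathbb E[T_k^{k+1}\ell_k(T_k)]\ne0$.

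Given the $T_k$, draw all inputs and labels independently. Each input has law $\Theta$. For $k<q$, the label $Y_k\in\{-1,1\}$ has mean $\ell_k(T_k)/2$. Later labels are fair.

For $z\in\mathcal Z^S$, let $a_k$ count the inputs equal to $k$ and $b_k$ those greater than $k$. Set

$$h_k=\mathbb E[T_k^{a_k}(1-T_k)^{b_k}],\qquad m_k=h_k^{-1}\,\mathbb E[T_k^{a_k}(1-T_k)^{b_k}\ell_k(T_k)].$$

With $P_{Y|X}$ the fair coin, the density of $Z_S$ is

$$f_S(z)=\prod_{k<q}h_k\prod_{k\in S,\ k<q}\big(1+\tfrac12y_km_k\big).$$

Both $h_k$ and $m_k$ depend only on the bag, so (2) holds for every $S$. A swap changes at most two factors, each lying in $[1/2,3/2]$. The swap odds are therefore at most $9$.

For $S=[n]$ with $n<q$, we have $a_n+b_n\le n$ and hence $m_n=0$. Thus $f_n$ is free of $y_n$ for every $n$. It follows that $\pi_n=f_n/f_{n-1}$ defines an agent with fair-coin labels. For finite $q$, it explores because $\pi_n(x\mid Z_{1:n-1})=\mathbb E[\Theta(x)\mid Z_{1:n-1}]\ge3^{1-q}$.

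Finally, fix $k<q$, take $S=[k+1]$, and let all inputs equal $k$. Then $m_k\ne0$, so $f_{k+1}$ depends on $y_k$. Since $f_k$ does not, $\pi_{k+1}$ depends on $y_k$. □

### A.4. Proof for arbitrary marginals (Theorem 4.1)

We let the last coordinate encode the order of the others, and then perturb to obtain positivity.

Partition $(0,\infty)$ into $n!$ intervals $I_r$ of positive length, indexed by the rank patterns of $n$ distinct numbers. Let $\kappa_r$ be a density that is positive exactly on $I_r$, and let $r(v)$ be the rank pattern of $v$. Call a vector $(v,t)\in\mathbb R^{n+1}$ with distinct entries *canonical* if $t-\max v\in I_{r(v)}$. Every bag of distinct numbers has exactly one canonical ordering: its maximum goes last, and the gap between its two largest elements determines the remaining order.

For $u\in\mathbb R^{n+1}$ with distinct entries, let $(v^\circ,t^\circ)$ be its canonical ordering. Let $k(u)$ count the positions at which the two vectors differ. With $\varphi$ the standard normal density, define the positive symmetric functions

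$$G(u)=f(v^\circ)\,\kappa_{r(v^\circ)}(t^\circ-\max v^\circ),\qquad \delta(u)=\min\Big\{1,\ \min_{(v,t)}\frac{f(v)\varphi(t)}{4G(u)}\Big\},$$

where $(v,t)$ ranges over the rearrangements of $u$. For bounded measurable $b$, put

$$g_b(u)=b(v^\circ)\,G(u)\,\delta(u)^{k(u)}.$$

If $b>0$, this has the form (2). The symmetric factor is $b(v^\circ)G$. The factor $w_i$ is $1$ when position $i$ holds its canonical entry, and is $\delta$ otherwise.

For $v$ with distinct entries, splitting the integral according to whether $(v,t)$ is canonical gives

$$\int g_b(v,t)\,dt=f(v)\big[b(v)+(Kb)(v)\big].$$

Here $K$ is the linear operator collecting the noncanonical part. On that part $G\delta^k\le f(v)\varphi(t)/4$, so $\|Kb\|_\infty\le\|b\|_\infty/4$. Thus $b=\sum_{m\ge0}(-K)^m1$ takes values in $[2/3,4/3]$ and solves $b+Kb=1$. Then $g_b$ is the required density. On the null set of vectors with ties, set the density and all its factors equal to $1$. □

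### A.5. Proof of the finite-horizon limits (Theorem 4.2)

*(i)* If $f_n$ has the stated form, take $w_i=\lambda_i$ for $i\le n$ and $w_{n+1}=h(x_{1:n})\pi_{n+1}(x_{n+1}\mid z_{1:n})$. This gives (2).

Conversely, suppose $f_{n+1}$ is pseudo-exchangeable. For $i,j\le n$, symmetry of $\pi_{n+1}$ gives $\rho_{ij}^{[n+1]}=\rho_{ij}^{[n]}$, which does not depend on $z_{n+1}$. By Lemma A.1, it then depends on no entry outside $\{i,j\}$. Lemma A.2 with $C=[n]$ gives the stated form. The marginals $f_t$, $t\le n$, are free of labels, and so are their ratios $\pi_t$.

*(ii)* Write $\pi=\pi_{n+1}$. Suppose disjoint swaps $\tau_1,\dots,\tau_m$, with $m>d$, each change the design at $z$. Then $A_r(x)=\pi(x\mid\tau_rz)/\pi(x\mid z)$ is not almost everywhere constant. Applying (5) repeatedly to $f_n$ and $f_{n+1}$ gives

$$\pi(x\mid\tau_1^{s_1}\cdots\tau_m^{s_m}z)=\pi(x\mid z)\prod_rA_r(x)^{s_r},\qquad s\in\{0,1\}^m.$$

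Consequently

$$\Psi(s)=\log\int\pi(x\mid z)\prod_rA_r(x)^{s_r}\,\nu_X(dx)$$

vanishes at the vertices of $[0,1]^m$. By Hölder's inequality, $\Psi$ is finite and convex on the cube, and strictly convex in each coordinate. It is therefore negative at every point of the cube that is not a vertex.

Each $\log A_r$ lies in the span of $1,\phi_1,\dots,\phi_d$. Since $m>d$, there is $\kappa\ne0$ such that $\sum_r\kappa_r\log A_r$ is a constant $\gamma$. Replacing $\kappa$ by $-\kappa$ if necessary, assume $\gamma\ge0$. Let $s_r=\mathbf 1\{\kappa_r<0\}$. For small $\delta>0$, the point $s+\delta\kappa$ lies in the cube and is not a vertex. Yet $\Psi(s+\delta\kappa)=\delta\gamma\ge0$, a contradiction. □

### A.6. Proof of the representation on general spaces (Theorem 4.3)

Work on $\mathcal Z^{\mathbb N}$. The odds bound gives $\mathbb P(\tau A)\le\Gamma\,\mathbb P(A)$ for every swap $\tau$ and cylinder event $A$. By the monotone class theorem it holds for every event. Applying it to $\{Z_j\in D\}\cap A$, with $A\in\mathcal T$ and $\tau=(ij)$, proves the comparison of conditional laws.

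Fix $i$ and a finite set $S$ not containing $i$. It remains to show that $Z_i$ and $Z_S$ are independent given $\mathcal T$. Partition $\mathbb N$ into infinite sets $I\ni i$ and $I'\supseteq S$.

**Step 1: Independence given an invariant $\sigma$-field.** Let $n\ge\max(S\cup\{i\})$, and let $G_n$ be the group of permutations of $[n]$ that preserve both parts. For $N\ge n$, let $\mathcal I_{n,N}$ consist of the $G_n$-invariant events in $\sigma(Z_{1:N})$. For bounded $\xi$ on $\mathcal Z^N$,

$$\mathbb E[\xi(Z_{1:N})\mid\mathcal I_{n,N}]=\frac{\sum_{\sigma\in G_n}\xi(\sigma Z_{1:N})f_N(\sigma Z_{1:N})}{\sum_{\sigma\in G_n}f_N(\sigma Z_{1:N})}.$$

By (5), the weights in this sum factor over the two parts. Hence $Z_i$ and $Z_S$ are independent given $\mathcal I_{n,N}$.

Letting $N\to\infty$, martingale convergence gives independence given $\mathcal I_n=\bigvee_N\mathcal I_{n,N}$. These $\sigma$-fields decrease in $n$. Reverse martingale convergence then gives independence given $\mathcal I=\bigcap_n\mathcal I_n$. Since $\mathcal I_n\supseteq\sigma(Z_{n+1},Z_{n+2},\dots)$, we have $\mathcal I\supseteq\mathcal T$.

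**Step 2: The invariant events are tail events.** We adapt the usual proof of the Hewitt–Savage law; compare Aldous & Pitman (1979). Fix $A\in\mathcal I$, $k\ge1$ and $\delta>0$. Choose $n\ge k$ and $A'\in\sigma(Z_{1:n})$ with $\mathbb P(A\triangle A')<\delta$.

Let $\sigma$ exchange $1,\dots,k$ with distinct positions beyond $n$, each in its own part. Then $\sigma A=A$, the event $\sigma A'$ does not depend on $Z_{1:k}$, and $\mathbb P(A\triangle\sigma A')\le\Gamma^k\delta$. As $\delta$ is arbitrary, $A$ agrees almost surely with an event in $\sigma(Z_{k+1},Z_{k+2},\dots)$. This holds for every $k$, so $\mathcal I=\mathcal T$ up to null sets. □
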